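\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Deformed Gaussians in High Dimension: The Price of a Constant Jacobian Determinant on Clean and Corrupted Data}
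\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian AmbientFlow models data as the image of a Gaussian under a bi-Lipschitz diffeomorphism with constant Jacobian determinant. Such a density has a single mode, so the restriction looks severe for multimodal data. We show that in high dimension it costs little, and that on corrupted data it asymptotically costs nothing. Our targets are Gaussian thickenings of measures whose tilts have bounded covariance, a class that contains densities on $\R^d$ with $2^d$ modes. With a bi-Lipschitz constant independent of $d$, a constant determinant loses $O(1)$ nats in total on clean data, and $O(d^{-1/5})$ nats after linear corruption with any fixed level of Gaussian noise. With bi-Lipschitz constant $L$ and $d\ge L^8$, the unnormalized Wasserstein error is $O(\sqrt{\log L}/L)$. The clean and Wasserstein bounds are sharp, including the logarithm. No dimensions are added: the construction stores the fluctuations of the log-determinant in the fine structure of about $\sqrt d$ existing coordinates.
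\end{abstract}

\section{Introduction}

A normalizing flow provides a geometry as well as a density, since straight lines in latent space pull back to geodesics in data space \cite{DBSS,DN}. The two structures are compatible when the Jacobian determinant is constant, because the negative log-density is then convex along every geodesic. For this reason Diepeveen and Leong \cite{DL} build Riemannian AmbientFlow on constant-determinant flows. They fit these to noisy linear measurements, measure recovery in Wasserstein distance, and need bi-Lipschitz bounds in order to use the decoder in inverse problems.

They also suspect that a constant determinant is too restrictive for multimodal data, and there is good evidence for this. Constant-determinant models have one mode and are not universal in Kullback--Leibler divergence \cite{Draxler}. They are universal in Wasserstein distance, but through ill-conditioned maps \cite{KMR}. If a fixed low-dimensional approximation is applied block by block to a product distribution, it loses order $d$ nats and has Wasserstein error of order $\sqrt d$.

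None of this tells us how large the loss has to be, or whether corrupted samples can reveal it. We therefore ask:

\begin{center}
\textit{How much does a well-conditioned flow lose by having a constant determinant,\\ and how much of that loss survives corruption?}
\end{center}

Let $\cM_d(L)$ be the set of images of the standard Gaussian under $L$-bi-Lipschitz diffeomorphisms of $\R^d$ with constant determinant. We consider the targets $p\in\cP_d(\Gamma)$ of Definition~\ref{def:stable}. Each of them is \emph{exactly} the image of the Gaussian under a map with dimension-free bi-Lipschitz constant, so any error is due to the determinant constraint. With $C$ depending only on $\Gamma$, we prove the following.
\begin{enumerate}
\item \emph{Clean data.} Some $q\in\cM_d(C)$ has $\KL(p\|q)\le C$, that is, $O(1/d)$ nats per dimension (Theorem~\ref{thm:clean}).
\item \emph{Wasserstein distance.} For $L\ge C$ and $d\ge L^8$, some $q\in\cM_d(L)$ has $W_2(p,q)\le C\sqrt{\log L}/L$ (Theorem~\ref{thm:wass}). Typical samples have norm of order $\sqrt d$.
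\item \emph{Corrupted data.} One model $q\in\cM_d(C)$ matches the measurement distribution up to $O(d^{-1/5})$ nats, for every forward operator of norm at most one and every fixed noise level (Theorem~\ref{thm:corrupt}).
\item \emph{Sharpness.} For a Gaussian mixture centered on the vertices of a cube, the first two bounds are optimal up to constants (Theorem~\ref{thm:lower}). In particular, the third fails without corruption.
\end{enumerate}

\subsection{Related Work}

\paragraph{Constant-Determinant Flows}
The closest work is that of Draxler, Wahl, Schn\"orr and K\"othe \cite{Draxler}. They prove non-universality in KL divergence and describe the best constant-determinant fit by a rearrangement of the density, without Lipschitz bounds. Our lower bounds use the same invariant, the law of the log-density. They also observe that the Wasserstein universality theorem of Koehler, Mehta and Risteski \cite{KMR} uses constant-determinant flows whose conditioning degenerates with the accuracy. We show that some degeneration is unavoidable and find its exact rate in high dimension. Qualitative approximation by volume-preserving diffeomorphisms is classical \cite{BG}. We are not aware of earlier results for this model class in which both the error and the conditioning are independent of the dimension.

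\paragraph{Well-Conditioned Flows}
Lee, Pabbaraju, Sevekari and Risteski \cite{LPSR} construct well-conditioned affine coupling flows for smooth strongly log-concave targets padded with $d$ Gaussian coordinates. Heat flow gives Lipschitz transport maps for many targets \cite{KM,MS}, and has recently been used to study bi-Lipschitz flows \cite{IS}. These constructions let the determinant vary. In pullback geometry, multimodality has been addressed by replacing the latent Gaussian with a mixture \cite{Brinkmann}. We keep the single Gaussian, the constant determinant and the original dimension.

\paragraph{Techniques}
Prescribing a determinant by solving a divergence equation is Moser's method \cite{Moser}, and we solve that equation by the radial formula from the Poincar\'e lemma. Auxiliary variables absorb volume change in augmented and Hamiltonian flows \cite{HDC,Toth}, and a fine grid is used to store information in \cite{KMR}. Our contribution is to show that the radial solution has dimension-free bounds, and that a grid on about $\sqrt d$ coordinates absorbs the remaining error at the optimal Lipschitz cost.

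\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_r=(\E|X|^r)^{1/r}$. The standard Gaussian on $\R^d$ is $\gamma$, and $Z\sim\gamma$. Constants $C,c>0$ may change from line to line. They depend only on the parameter $\Gamma$ or $\Lambda$ of the statement at hand, and further dependence is shown by subscripts.

We use the following standard facts \cite{BGL}. If $h$ is $K$-Lipschitz, then $\Prob(|h(Z)-\E h(Z)|>t)\le2e^{-t^2/2K^2}$, so $\|h(Z)-\E h(Z)\|_r\le C_rK$. Also $\Prob(|Z|>2\sqrt d)\le e^{-d/2}$. A density $e^{-U}$ with $\nabla^2U\succeq\lambda I$ satisfies the Poincar\'e inequality $\Var h\le\lambda^{-1}\E|\nabla h|^2$.

\subsection{Deformed Gaussians and Corruption}

A diffeomorphism is \emph{$L$-bi-Lipschitz} if it and its inverse are $L$-Lipschitz. The class $\cM_d(L)$ consists of the laws $q=S_\sharp\gamma$, where $S:\R^d\to\R^d$ is a smooth $L$-bi-Lipschitz diffeomorphism with constant Jacobian determinant. For $\cM_d(\infty)$ we drop the Lipschitz conditions. With $\varphi=S^{-1}$ we have
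\[
q(x)\propto e^{-|\varphi(x)|^2/2},
\]
which is the prior trained in \cite{DL}. Its pullback geodesics are the curves $t\mapsto S((1-t)z_0+tz_1)$.

For a matrix $A$ with $d$ columns and $\sigma>0$, let $p^{A,\sigma}=(A_\sharp p)*\cN(0,\sigma^2I)$. Up to an additive constant, $\KL(p^{A,\sigma}\|q^{A,\sigma})$ is the population loss of AmbientFlow \cite{Kelkar} when the variational posterior is exact.

\subsection{Data Distributions and Regular Flows}

\begin{definition}[Stable targets]\label{def:stable}
A probability measure $\mu$ on $\R^d$ with everywhere finite Laplace transform is \emph{$\Gamma$-stable} if, for all $h\in\R^d$ and all diagonal $Q\succeq0$, the tilted probability measure
\[
\mu_{Q,h}(d\xi)\propto e^{h\cdot\xi-\xi^\top Q\xi/2}\mu(d\xi)
\]
has covariance at most $\Gamma I$. We set $\cP_d(\Gamma)=\{\mu*\gamma:\ \mu\text{ is $\Gamma$-stable}\}$.
\end{definition}

Conditions of this kind are standard in stochastic localization \cite{CE}. The convolution describes data lying near the support of $\mu$, with the thickness as the unit of length. It is separate from the measurement noise. Examples of $\Gamma$-stable measures are:
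\begin{itemize}
\item products of arbitrary measures on blocks of coordinates, each supported in a ball of radius $\sqrt\Gamma$, such as the uniform measures on $\{\pm\sqrt\Gamma\}^d$ and on a product of circles of radius $\sqrt\Gamma$;
\item $\Gamma^{-1}$-strongly log-concave measures;
\item Ising models proportional to $e^{\xi^\top J\xi/2}$ on $\{\pm1\}^d$ with $0\preceq J\preceq(1-1/\Gamma)I$, by \cite{EKZ}.
\end{itemize}
The classes $\cP_d(\Gamma)$ and $\cM_d(L)$ are translation invariant, so we always take $\mu$ centered.

\begin{definition}[Regular fields]
Let $u_t:\R^d\to\R^d$, $t\in[0,1]$, be smooth in $x$, with all $x$-derivatives piecewise continuous in $t$. For $\Lambda\ge2$ we call $u$ \emph{$\Lambda$-regular} if, everywhere,
\[
|u_t(0)|\le\Lambda\sqrt d,\qquad\|Du_t\|\le\Lambda,\qquad|\nabla\dv u_t|\le\Lambda\sqrt d.
\]
\end{definition}

The last bound has the scaling of a field that acts nonlinearly on every coordinate. By Gr\"onwall's inequality, the flow $T_t$ of $u$ is $e^\Lambda$-bi-Lipschitz and $|T_t(z)|\le e^\Lambda(|z|+\Lambda\sqrt d)$. Stable targets are reached by regular flows, which can be run on one group of coordinates at a time. The proof is in Appendix~\ref{app}.

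\begin{lemma}[Regular interpolation]\label{lem:interp}
Let $\xi\sim\mu$ be centered, $\Gamma$-stable and independent of $Z$. Let $P_0,P$ be coordinate projections with $P_0P=0$, let $k$ be the rank of $P$, and let $p_t$ be the density of $(P_0+tP)\xi+Z$. Define
\[
u_t(x)=P\,\E[\xi\mid(P_0+tP)\xi+Z=x].
\]
Then $u$ is $C$-regular and $\partial_tp_t+\dv(p_tu_t)=0$, so its flow carries $p_0$ to $p_t$. Moreover,
\[
|\nabla\dv u_t|\le C\sqrt k,\qquad\|\nabla^2\log p_t\|\le C,\qquad|\nabla\log p_t(x)|\le C(|x|+\sqrt d).
\]
\end{lemma}

\section{Framework}

Along a regular flow, the log-determinant fluctuates by about $\sqrt d$ from sample to sample. We remove these fluctuations in two ways. The first moves samples by $O(1)$ and is optimal for the clean likelihood. The second builds on the first and is suited to Wasserstein distance and corrupted data.

\subsection{Constant Determinants from a Radial Correction}

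A dilation by $1+d^{-1/2}$ changes log-volume by about $\sqrt d$, yet it moves a typical point only by $O(1)$. The next lemma applies such dilations with a position-dependent factor.

\begin{lemma}[Radial correction]\label{lem:radial}
Let $u$ be $\Lambda$-regular with flow $T_t$, and let $m_t$ be piecewise continuous with $|m_t|\le\Lambda d$.

Then there are smooth $C$-bi-Lipschitz diffeomorphisms $S_t$ with $\det DS_t\equiv\exp\int_0^tm$ such that, for $|z|\le\Lambda\sqrt d$,
\begin{equation}\label{eq:pointwise}
\sup_t|S_t(z)-T_t(z)|\le\frac Cd\int_0^1|T_t(z)|\bigl(1+|\dv u_t(T_t(z))-m_t|\bigr)\,dt.
\end{equation}
If a random vector $Z_0$ satisfies
\begin{equation}\label{eq:tame}
\Prob(|Z_0|>\Lambda\sqrt d)\le2e^{-\sqrt d/2}\quad\text{and}\quad\|Z_0\|_r\le\Lambda\sqrt{rd}\quad\text{for all }r\ge1,
\end{equation}
as $Z$ does, then for all $r\ge1$,
\begin{equation}\label{eq:moment}
\sup_t\|S_t(Z_0)-T_t(Z_0)\|_r\le\frac{C_r}{\sqrt d}\Bigl(1+\sup_t\|\dv u_t(T_t(Z_0))-m_t\|_r\Bigr).
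\end{equation}
\end{lemma}

\begin{proof}
Put $R=4\Lambda e^\Lambda\sqrt d$, so that $|T_t(z)|\le R/2$ when $|z|\le\Lambda\sqrt d$. Take a smooth radial cutoff $\chi$ with values in $[0,1]$ that equals $1$ on the ball $B_R$, vanishes outside $B_{2R}$, and satisfies $|\nabla\chi|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Since $|u_t|\le CR$ on $B_{2R}$, the field $\chi u_t$ is $C$-Lipschitz. Its divergence $f_t$ satisfies $|f_t|\le Cd$ and
\[
\nabla f_t=\chi\nabla\dv u_t+(\dv u_t)\nabla\chi+(\nabla^2\chi)u_t+(Du_t)^\top\nabla\chi.
\]
Hence $|\nabla f_t|\le C\sqrt d$. As $f_t$ is supported in $B_{2R}$, also $|x||\nabla f_t(x)|\le Cd$ everywhere. The radial average
\[
\bar f_t(x)=d\int_0^1f_t(\lambda x)\lambda^{d-1}\,d\lambda
\]
inherits all three bounds. Integrating $\frac{d}{d\lambda}(\lambda^df_t(\lambda x))$ gives
\begin{equation}\label{eq:euler}
f_t=\bar f_t+\tfrac1d\,x\cdot\nabla\bar f_t,\qquad\text{and so}\qquad|f_t-\bar f_t|\le C.
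\end{equation}
Let $S_t$ be the flow of
\[
v_t(x)=\chi(x)u_t(x)-\frac{\bar f_t(x)-m_t}{d}\,x.
\]
By \eqref{eq:euler}, $\dv v_t\equiv m_t$. Furthermore,
\[
\|Dv_t\|\le C+\frac{|\bar f_t-m_t|}{d}+\frac{|x||\nabla\bar f_t|}{d}\le C.
\]
This gives the determinant and the bi-Lipschitz bound.

On $B_R$ we have $|v_t-u_t|\le Cd^{-1}|x|(1+|\dv u_t-m_t|)$. Now \eqref{eq:pointwise} follows from Gr\"onwall's inequality applied to
\[
\bigl|\tfrac d{dt}(S_t(z)-T_t(z))\bigr|\le C|S_t(z)-T_t(z)|+|(v_t-u_t)(T_t(z))|.
\]
For \eqref{eq:moment}, use \eqref{eq:pointwise} on the event $|Z_0|\le\Lambda\sqrt d$. Since $v_t(0)=u_t(0)$, we always have $|S_t(z)|+|T_t(z)|\le C(|z|+\sqrt d)$. By Cauchy--Schwarz, the complementary event contributes at most $C_r\sqrt d\,e^{-\sqrt d/4r}\le C_r/\sqrt d$.
\end{proof}

The correction is even smaller when the latent distribution is concentrated near a low-dimensional subspace, as it is for a Riemannian autoencoder.

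\begin{proposition}[Anisotropic latent distributions]
Let $u$ be $\Lambda$-regular with $u_t(0)=0$ and flow $T_t$, and let $Z_0\sim\cN(0,\Sigma)$ with $0\preceq\Sigma\preceq I$.

Then some $C$-bi-Lipschitz $S$ with constant determinant satisfies $\|S(Z_0)-T_1(Z_0)\|_2\le C\sqrt{\tr\Sigma/d}$.
\end{proposition}

\begin{proof}
Take $m_t=\E\dv u_t(T_t(Z_0))$ and $S=S_1$. Both flows fix the origin, so $|S_t(z)|+|T_t(z)|\le C|z|$. Apply Cauchy--Schwarz in \eqref{eq:pointwise}, with $\|Z_0\|_4\le C\sqrt{\tr\Sigma}$ and $\|\dv u_t(T_t(Z_0))-m_t\|_4\le C\sqrt d$. The event $|Z_0|>\Lambda\sqrt d$ contributes at most $C\sqrt{\tr\Sigma}\,e^{-d/8}$.
\end{proof}

A displacement of size $O(1)$ could change a log-likelihood by $\sqrt d$. For the radial correction it does not, because of a cancellation.

\begin{theorem}[Clean data]\label{thm:clean}
For every $p\in\cP_d(\Gamma)$ there is $q=S_\sharp\gamma\in\cM_d(C)$ with
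\[
\KL(p\|q)\le C\qquad\text{and}\qquad W_2(p,q)\le C.
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:interp} with $P_0=0$ and $P=I$, and put $X_t=T_t(Z)\sim p_t$. Apply Lemma~\ref{lem:radial} with $m_t=\E\dv u_t(X_t)$, keep the notation of its proof, and set $S=S_1$. Gaussian concentration gives $\|\dv u_t(X_t)-m_t\|_2\le C\sqrt d$. Hence
\begin{equation}\label{eq:O1}
\sup_t\|S_t(Z)-X_t\|_2\le C,
\end{equation}
which proves the Wasserstein bound.

By the continuity equation and $\log q(S(z))=\log\gamma(z)-\int_0^1m$,
\[
\log\frac pq(S(z))=\int_0^1e_t(S_t(z))\,dt,\qquad e_t=m_t-\dv u_t+(v_t-u_t)\cdot\nabla\log p_t.
\]
Everywhere, $|e_t(x)|\le C(d+|x|^2)$. Put $a_t=\bar f_t-m_t$ and $b_t(x)=d+x\cdot\nabla\log p_t(x)$. On $B_R$,
\begin{equation}\label{eq:cancel}
e_t=\bar f_t-f_t-\frac{a_tb_t}{d},
\end{equation}
and both $a_t$ and $b_t$ are $C\sqrt d$-Lipschitz there. Integration by parts gives $\E b_t(X_t)=0$. Since $|\nabla b_t(x)|\le C(|x|+\sqrt d)$, the Gaussian Poincar\'e inequality gives $\E b_t(X_t)^2\le Cd$. By \eqref{eq:euler}, also $\E[a_t(X_t)^2;\,|X_t|\le R]\le Cd$.

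For $|x|\le R/2$ and any $y$, we have
\[
|e_t(y)|\le C\Bigl(1+\frac{a_t(x)^2+b_t(x)^2}{d}+|y-x|^2\Bigr).
\]
If $y\in B_R$ this follows from \eqref{eq:cancel}, and otherwise from $d+|y|^2\le C|y-x|^2$. For $|x|>R/2$ we have $|e_t(y)|\le C(|x|^2+|y-x|^2)$. Here $\E[|X_t|^2;\,|X_t|>R/2]\le C$, because that event forces $|Z|>2\sqrt d$. Thus $\E|e_t(Y)|\le C(1+\E|Y-X_t|^2)$ for every random vector $Y$ defined jointly with $Z$. Taking $Y=S_t(Z')$ and using \eqref{eq:O1}, we obtain
\begin{equation}\label{eq:ratio}
\E\Bigl|\log\frac pq(S(Z'))\Bigr|\le C\bigl(1+\E|Z'-Z|^2\bigr)
\end{equation}
for every random vector $Z'$. Finally, take $Z'=S^{-1}(X_1)$, for which $\|Z'-Z\|_2\le C$ by \eqref{eq:O1}.
\end{proof}

A constant determinant guarantees that geodesics pass through regions of high \emph{model} likelihood. For sufficiently correlated endpoints, which may still be a distance of order $\sqrt d$ apart, \eqref{eq:ratio} transfers this to the \emph{true} likelihood.

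\begin{proposition}[True likelihood along geodesics]
Let $S$ be the map constructed in Theorem~\ref{thm:clean}. Let $Z_0,Z_1\sim\gamma$ be jointly Gaussian with $\E Z_0Z_1^\top=(1-\delta)I$, where $0\le\delta\le c$.

Then the geodesic $x_t=S((1-t)Z_0+tZ_1)$, $t\in[0,1]$, satisfies
\[
\E\log p(x_t)\ge\E\log p(x_0)+\tfrac12t(1-t)\delta d-C.
\]
\end{proposition}

\begin{proof}
The point $x_t$ has the law of $S(rZ)$, where $1-r^2=2t(1-t)\delta$. So $\E\log q(x_t)-\E\log q(x_0)=(1-r^2)d/2$. By \eqref{eq:ratio}, replacing $q$ with $p$ changes this by at most $C+C(1-r^2)^2d$, which is at most $C+(1-r^2)d/4$ when $\delta\le c$.
\end{proof}

\subsection{Storing the Determinant in a Few Coordinates}\label{sec:register}

To go below constant error, we use $n$ of the coordinates as a register. We first squeeze them towards a fine grid. While the other coordinates are being transported, we tighten or relax the squeeze so as to cancel their volume change. The register can absorb order $n$ nats in this way, and no coordinate ever leaves its grid cell.

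\paragraph{Parameters}
Fix $p=\mu*\gamma\in\cP_d(\Gamma)$, a number $\ell\ge1$ and an integer $n$ with
\begin{equation}\label{eq:params}
\sqrt d\le n\le d^{3/5},\qquad\ell^2n\le d.
\end{equation}
The grid spacing is $\omega=\ell^{-1}\sqrt{n/d}$. Write $x=(\theta,y)\in\R^n\times\R^{d-n}$, with coordinate projections $P_\theta$ and $P_y$.

\paragraph{The Squeeze and the Staircase}
Fix smooth odd functions $w,s:\R\to\R$ as follows. The function $w$ is $1$-periodic, equals $-x$ near $0$, is negative on $(0,\frac14)$, and vanishes on $[\frac14,\frac12]$. The function $s$ satisfies $s(x+1)=s(x)+1$ and vanishes on $[-\frac14,\frac14]$. Let $W_\tau$ be the flow of $w$. Since $ws'=0$, we have $s\circ W_\tau=s$. As $\tau_0\to\infty$, the periodic function
\[
\zeta(x)=\inf_{\tau\ge\tau_0-1}\bigl(-w'(W_\tau x)\bigr)
\]
converges boundedly and pointwise to the indicator of $\Z+(-\frac14,\frac14)$. Fix $\tau_0\ge1$ with $\int_0^1\zeta\ge\frac38$. On $\R^n$ define
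\[
\bw(\theta)_i=\omega w(\theta_i/\omega),\qquad\bs(\theta)_i=\omega s(\theta_i/\omega),\qquad F(\theta)=-\dv\bw(\theta)=-\sum_iw'(\theta_i/\omega),
\]
and let $\bW_\tau$ be the flow of $\bw$.

We also fix two smooth functions. The first, $\psi$, has compact support, satisfies $|\psi|\le\frac18$, and equals $x$ for $|x|\le\frac1{16}$. The second, $\kappa:\R\to[0,8]$, vanishes for $x\le\frac18$ and equals $1/x$ for $x\ge\frac14$.

\paragraph{The Three Stages}
\emph{Stage 1} is the flow $T^\theta$ of Lemma~\ref{lem:interp} with $P_0=0$ and $P=P_\theta$. It sends $Z=(Z_\theta,Z_y)$ to $(\Theta,Z_y)$, where $\Theta$ is a centered $C$-Lipschitz function of $Z_\theta$. After enlarging the probability space, there is $\xi\sim\mu$ such that, given $\xi$, the $\Theta_i\sim\cN(\xi_i,1)$ are independent. We take $(\xi,\Theta)$ independent of $Z_y$.

Lemma~\ref{lem:interp} with $P_0=P_\theta$ and $P=P_y$ gives a field $(0,U_t(\theta,y))$ whose flow $T^y$ would complete the transport:
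\[
X:=T^y_1(\Theta,Z_y)\sim p.
\]
We replace this flow by two others. \emph{Stage 2} is the time-one flow of $(\tau_0\bw(\theta),0)$. \emph{Stage 3} is the time-one flow of
\[
\hat u_t(\theta,y)=\bigl(g_t(\theta,y)\,\bw(\theta),\ U_t(\bs(\theta),y)\bigr),\qquad g_t=\psi\Bigl(\frac{h_t-m_t}{n}\Bigr)\kappa\Bigl(\frac Fn\Bigr),
\]
where $h_t(\theta,y)=(\dv_yU_t)(\bs(\theta),y)$ and $m_t$ is chosen below.

During Stage 3 the trajectory is $(\bW_{\tau(t)}\Theta,Y_t)$, where $\tau(0)=\tau_0$ and $\dot\tau=g_t$. As $|g_t|\le1$, we have $\tau(t)\ge\tau_0-1$. As $\bs\circ\bW_\tau=\bs$,
\begin{equation}\label{eq:decouple}
(\bs(\Theta),Y_t)=T^y_t(\bs(\Theta),Z_y).
\end{equation}
Consequently, the value of $h_t$ along the trajectory does not depend on the choice of $m$, and it is a $C\sqrt d$-Lipschitz function of $Z$. We let $m_t$ be its mean. The endpoint of the three stages is
\[
\hat X=(\bW_{\tau(1)}\Theta,\,Y_1).
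\]
The determinant is now nearly constant on most trajectories, and Lemma~\ref{lem:radial} makes it exactly constant everywhere.

\begin{proposition}[Register construction]\label{prop:register}
Assume \eqref{eq:params} and $d\ge C$.

Then there is a smooth $C\ell$-bi-Lipschitz diffeomorphism $S$ with constant determinant such that, for all $r\ge1$,
\[
\|S(Z)-\hat X\|_r\le C_r\Bigl(\ell\sqrt{n/d}+e^{-cn^2/(rd)}\Bigr).
\]
Moreover, $|\hat X-X|\le Cn/(\ell\sqrt d)$ always holds.
\end{proposition}

\begin{proof}
Both $\bW_\tau$ and $\bs$ move each coordinate by at most $C\omega$. By \eqref{eq:decouple}, $|\hat X-X|\le C\omega\sqrt n$, which is the last claim.

\emph{Regularity.} We show that Stages 2 and 3 are $C$-regular in the stretched coordinates $N(\theta,y)=(\ell\theta,y)$. This linear change preserves divergences, turns the grid spacing into $\sqrt{n/d}$, and does not increase the derivatives of $h_t$ or of $U_t(\bs(\theta),y)$. Put
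\[
H=\bw\cdot\nabla F=-\sum_i(ww'')(\theta_i/\omega).
\]
Since $ws'=0$, we have $\bw\cdot\nabla_\theta h_t=0$. Therefore
\begin{equation}\label{eq:div}
\dv\hat u_t=h_t-g_tF+\psi\Bigl(\frac{h_t-m_t}{n}\Bigr)\kappa'\Bigl(\frac Fn\Bigr)\frac Hn.
\end{equation}
In the stretched coordinates,
\[
|\bw|\le\frac{Cn}{\sqrt d},\qquad\|D\bw\|\le C,\qquad|F|+|H|\le Cn,\qquad|\nabla F|+|\nabla H|+|\nabla h_t|\le C\sqrt d.
\]
Hence $|\nabla g_t|\le C\sqrt d/n$, so $\|D(g_t\bw)\|\le C$, and \eqref{eq:div} gives $|\nabla\dv\hat u_t|\le C\sqrt d$. Also $\hat u_t(0)=(0,U_t(0))$. The same estimates cover Stage 2.

\emph{Fluctuations in Stage 2.} Given $\xi$, Poisson summation shows that the density of $\Theta_i/\omega$ modulo $1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2/\omega^2}\le C\omega^2$. Along the trajectory, the divergence is $\tau_0\sum_iw'(W_{t\tau_0}(\Theta_i/\omega))$, a sum of bounded terms that are independent given $\xi$. By Hoeffding's inequality, its $L^r$ distance from the constant $\tau_0n\int_0^1w'(W_{t\tau_0}x)\,dx$ is at most
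\[
C_r\sqrt n+Cn\omega^2\le C_r\sqrt n.
\]

\emph{Fluctuations in Stage 3.} For the same reason, and because $d\ge C$, we have $\sum_i\zeta(\Theta_i/\omega)\ge n/4$ outside an event of probability $e^{-cn}$. In that case $F\ge n/4$ throughout Stage 3. For fixed $t$, Gaussian concentration gives $|h_t-m_t|\le n/16$ along the trajectory, outside an event of probability $2e^{-cn^2/d}$. When both inequalities hold, $g_tF=h_t-m_t$, and \eqref{eq:div} gives $|\dv\hat u_t-m_t|\le C$. In all cases $|\dv\hat u_t-m_t|\le C|h_t-m_t|+C$. By Cauchy--Schwarz, along the trajectory,
\[
\|\dv\hat u_t-m_t\|_r\le C+C_r\sqrt d\,e^{-cn^2/(rd)}.
\]

\emph{Correction.} Run Stages 2 and 3 one after the other at double speed, in the stretched coordinates. The initial point is $Z_0=(\ell\Theta,Z_y)$. It satisfies \eqref{eq:tame} with $\Lambda=C$, because $|\Theta|\le C(|Z_\theta|+\sqrt n)$, $\ell^2n\le d$ and $n\ge\sqrt d$. Apply Lemma~\ref{lem:radial}, centering the divergence at the constants just used, doubled to match the speed. We get a $C$-bi-Lipschitz map $S''$ with constant determinant and
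\[
\|S''(Z_0)-N\hat X\|_r\le C_r\bigl(\sqrt{n/d}+e^{-cn^2/(rd)}\bigr).
\]
In Stage 1 the divergence is $C\sqrt n$-Lipschitz by Lemma~\ref{lem:interp}. Centering it at its mean, Lemma~\ref{lem:radial} in the original coordinates gives a $C$-bi-Lipschitz map $S'$ with constant determinant and $\|S'(Z)-(\Theta,Z_y)\|_r\le C_r\sqrt{n/d}$. Since $\|N\|=\ell$ and $\|N^{-1}\|\le1$, the map
\[
S=N^{-1}\circ S''\circ N\circ S'
\]
has the required properties.
\end{proof}

\begin{theorem}[Wasserstein error]\label{thm:wass}
Let $p\in\cP_d(\Gamma)$, $L\ge C$ and $d\ge L^8$.

Then there is $q\in\cM_d(L)$ with
\[
W_2(p,q)\le C\,\frac{\sqrt{\log L}}{L}.
\]
\end{theorem}

\begin{proof}
Take $\ell=cL$, so that the map in Proposition~\ref{prop:register} is $L$-bi-Lipschitz. Take $n=\lceil K\sqrt{d\log L}\rceil$, with $K=K(\Gamma)$ so large that the exponential term for $r=2$ is at most $1/L$. Since $C\le L\le d^{1/8}$, condition \eqref{eq:params} holds. Then
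\[
\|S(Z)-X\|_2\le C\Bigl(L\Bigl(\frac{\log L}{d}\Bigr)^{1/4}+\frac1L+\frac{\sqrt{\log L}}{L}\Bigr),
\]
and $Ld^{-1/4}\le1/L$.
\end{proof}

\subsection{Application to Corrupted Data}

With $\ell=1$ the conditioning is bounded, but the register moves samples by a distance of order $n/\sqrt d\ge1$. This displacement consists of many tiny and nearly unbiased steps, so measurement noise hides it.

\begin{theorem}[Corrupted data]\label{thm:corrupt}
Let $p\in\cP_d(\Gamma)$ with $d\ge2$.

Then there is $q\in\cM_d(C)$ such that, for every $\sigma>0$ and every $A$ with $\|A\|\le1$,
\[
\TV(p^{A,\sigma},q^{A,\sigma})\le C_\sigma d^{-1/4}\log^3d\qquad\text{and}\qquad\KL(p^{A,\sigma}\|q^{A,\sigma})\le C_\sigma d^{-1/5}.
\]
\end{theorem}

Neither $q$ nor its bi-Lipschitz constant depends on $A$ or $\sigma$. The main step is the following lemma. In it, $G\sim\gamma$ is independent of everything else, and $\TV$ between random vectors refers to their laws.

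\begin{lemma}[Noise hides the register]\label{lem:hide}
In the setting of Section~\ref{sec:register},
\[
\TV(\hat X+\sigma G,\,X+\sigma G)\le C_\sigma(\omega^2\sqrt n+n\omega^3).
\]
\end{lemma}

\begin{proof}
We compare both vectors with $(\Theta,Y_1)+\sigma G$.

\emph{Removing the squeeze.} Write $\Theta_i=c_i+\epsilon_ir_i$, where $c_i\in\omega\Z$ is the nearest grid point, $\epsilon_i=\pm1$ and $r_i\ge0$. Let $I=\{i:r_i<\omega/4\}$. Let $\mathcal F$ be generated by $\xi$, $Z_y$, all $c_i$ and $r_i$, and the signs $\epsilon_i$ with $i\notin I$.

The vector $\bs(\Theta)$ is $\mathcal F$-measurable, and by \eqref{eq:decouple} so is $Y_t$. As $w$ is odd, the function $\tau\mapsto F(\bW_\tau\Theta)$ is $\mathcal F$-measurable too. Hence so is the solution $\tau(t)$ of $\dot\tau=g_t$. It follows that $\hat X$ and $(\Theta,Y_1)$ have the same $\mathcal F$-measurable coordinates outside $I$. For $i\in I$, each has a coordinate of the form $c_i+\epsilon_ir$, with its own $\mathcal F$-measurable $r\in[0,\omega]$.

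Given $\mathcal F$, the signs $(\epsilon_i)_{i\in I}$ are independent, with means $\beta_i=\tanh(r_i(\xi_i-c_i))$. In particular $\E\beta_i^2\le C\omega^2$. The $\chi^2$-divergence of the conditional law of $\epsilon_ir+\sigma G_i$ from $\cN(0,\sigma^2)$ equals
\[
\cosh(r^2/\sigma^2)-1+\beta_i^2\sinh(r^2/\sigma^2)\le C_\sigma(\omega^4+\beta_i^2\omega^2),
\]
and it bounds the KL divergence. So, given $\mathcal F$, both noisy vectors have KL divergence at most $C_\sigma\sum_i(\omega^4+\beta_i^2\omega^2)$ from the same Gaussian. Pinsker's inequality and averaging give
\[
\TV(\hat X+\sigma G,\,(\Theta,Y_1)+\sigma G)\le C_\sigma\omega^2\sqrt n.
\]

\emph{Removing the staircase.} The continuity equation for $T^y$ holds separately for each value of $\theta$. So for every $b\in\R^n$, the $y$-part of $T^y_1(b,Z_y)$ has the conditional law
\[
p(\cdot\mid b)=\int\cN(\xi'_y,I)\,\mu_{P_\theta,(b,0)}(d\xi').
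\]
Fix a measurable $\phi:\R^d\to[0,1]$, and set $\Psi(a,b)=\E\phi((a,Y)+\sigma G)$ with $Y\sim p(\cdot\mid b)$. We must bound
\[
|\E\Psi(\Theta,\bs(\Theta))-\E\Psi(\Theta,\Theta)|.
\]

All partial derivatives of $\Psi$ of order at most three in a pair $(a_i,b_i)$ are bounded by $C_\sigma$. Indeed, derivatives in $a_i$ fall on the Gaussian kernel. Derivatives in $b_i$ insert polynomials in $\xi'_i-\E\xi'_i$ and its moments. That variable is sub-Gaussian under every tilt, since the second derivative of its log-Laplace transform is at most $\Gamma$.

Let $\rho(x)=s(x)-x$, which is periodic with mean zero, and let $\nu^2=\int_0^1\rho^2$. Condition on $\xi$. Following Lindeberg, we replace $\bs(\Theta)_i=\Theta_i+\omega\rho(\Theta_i/\omega)$ by $\Theta_i+\omega\nu G'_i$ one index at a time, where the $G'_i$ are new standard Gaussians. Freeze the other coordinates and write $\Psi$ as a function $k(a_i,b_i)$. By Taylor's formula, one replacement changes the expectation, up to sign, by
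\[
\omega\,\E\bigl[\rho(\Theta_i/\omega)\,\partial_bk(\Theta_i,\Theta_i)\bigr]+\frac{\omega^2}{2}\E\bigl[(\rho^2-\nu^2)(\Theta_i/\omega)\,\partial_b^2k(\Theta_i,\Theta_i)\bigr]+O_\sigma(\omega^3).
\]
The functions $\rho$ and $\rho^2-\nu^2$ have bounded periodic antiderivatives of every order. Write the expectations as integrals against the density of $\cN(\xi_i,1)$, and integrate by parts twice in the first and once in the second. Each integration gains a factor $\omega$, so both terms are $O_\sigma(\omega^3)$. Summing over $i$,
\[
|\E\Psi(\Theta,\bs(\Theta))-\E\Psi(\Theta,\Theta+\omega\nu G')|\le C_\sigma n\omega^3.
\]

Finally, for $\eta\in\{0,\omega\nu\}$, the quantity $\E\Psi(\Theta,\Theta+\eta G')$ is the expectation of one fixed $[0,1]$-valued function of $(\Theta+\sigma G_\theta,\Theta+\eta G')$. Given $\xi$, this vector consists of $n$ independent Gaussian pairs with means $(\xi_i,\xi_i)$ and covariance
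\[
\begin{pmatrix}1+\sigma^2&1\\1&1+\eta^2\end{pmatrix}.
\]
This matrix is nondegenerate at $\eta=0$, so the two laws have KL divergence at most $C_\sigma n\omega^4$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corrupt}]
For $d\le C$ we may take $q=\gamma$, so assume $d$ is large. An observation $Ax+\cN(0,\sigma^2I)$ can be produced from $x+\sigma G$ by applying $A$ and adding independent noise $\cN(0,\sigma^2(I-AA^\top))$. By data processing, it suffices to treat $A=I$.

Apply Proposition~\ref{prop:register} with $\ell=1$ and $n=\lceil\sqrt d\log d\rceil$, and let $q=S_\sharp\gamma$. Then $\|S(Z)-\hat X\|_r\le C_r\omega$ and $\|S(Z)-X\|_r\le C_r\log d$. Since $\TV(x+\sigma G,x'+\sigma G)\le|x-x'|/\sigma$, Lemma~\ref{lem:hide} gives
\[
\TV(p^{I,\sigma},q^{I,\sigma})\le C_\sigma(\omega+\omega^2\sqrt n+n\omega^3)\le C_\sigma d^{-1/4}\log^3d.
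\]

For the second bound, let $\lambda$ be the positive part of $\log(p^{I,\sigma}/q^{I,\sigma})$, evaluated at a sample of $p^{I,\sigma}$. Then $\E(1-e^{-\lambda})$ is the total variation distance. For $M\ge1$ we have $\lambda\le2M(1-e^{-\lambda})+M^{-6}\lambda^7$, so
\[
\KL(p^{I,\sigma}\|q^{I,\sigma})\le2M\TV(p^{I,\sigma},q^{I,\sigma})+M^{-6}\E\lambda^7.
\]
The quantity $\E\lambda^7$ is the $f$-divergence for the convex function $f(t)=t(\log t)_+^7$. By joint convexity, it is at most the average of the same divergence between $\cN(X,\sigma^2I)$ and $\cN(S(Z),\sigma^2I)$. Hence
\[
\E\lambda^7\le C_\sigma\bigl(1+\E|X-S(Z)|^{14}\bigr)\le C_\sigma\log^{14}d.
\]
Taking $M=d^{1/25}$ proves the claim.
\end{proof}

\section{Sharpness on a Thickened Hypercube}

Fix $\alpha>0$ and let
\[
p=p_\alpha^{\otimes d},\qquad p_\alpha=\tfrac12\cN(-\alpha,1)+\tfrac12\cN(\alpha,1).
\]
Then $p\in\cP_d(\alpha^2)$, and $p$ has $2^d$ modes when $\alpha>1$. Constants in this section depend on $\alpha$. Under any $q\in\cM_d(\infty)$, the log-density $\log q$ has variance exactly $d/2$. The obstruction is that $p$ has a different value.

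\begin{lemma}[Variance of the log-density]\label{lem:var}
For every $\alpha>0$, the variance $V$ of $\log p_\alpha$ under $p_\alpha$ satisfies $0<V<\frac12$.
\end{lemma}

\begin{proof}
Positivity is clear. By symmetry we may evaluate $p_\alpha$ at $x=\alpha+g$, with $g\sim\cN(0,1)$. Up to a constant, $-\log p_\alpha(x)=g^2/2-k(x)$, where $k(x)=\log(1+e^{-2\alpha x})$. Gaussian integration by parts gives $\Cov(g^2,k)=\E k''$, so
\[
V=\tfrac12-\E k''+\Var k.
\]
With $b(x)=(1+e^{2\alpha x})^{-1}$ we have $(k')^2=4\alpha^2b^2$ and $k''=4\alpha^2b(1-b)$. The density of $x$ is $2(1-b)p_\alpha$, and $x\mapsto-x$ exchanges $b$ and $1-b$. Hence $\E k''=\E(k')^2$. Since $k$ is not affine, the Gaussian Poincar\'e inequality is strict, and $\Var k<\E(k')^2$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
For $p=p_\alpha^{\otimes d}$ the following hold.
\begin{enumerate}
\item If $d\ge C$, then every $q\in\cM_d(\infty)$ has $\TV(p,q)\ge c$ and $\KL(p\|q)\ge c$.
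\item If $d\ge L\ge C$, then every $q\in\cM_d(L)$ has $W_1(p,q)\ge c\sqrt{\log L}/L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\sim p$ and $Y\sim q$ be coupled, and let $\mathcal H$ denote differential entropy. Put
\[
J_p=\frac{-\log p(X)-\mathcal H(p)}{\sqrt d},\qquad J_q=\frac{-\log q(Y)-\mathcal H(q)}{\sqrt d}=\frac{|\varphi(Y)|^2-d}{2\sqrt d},\qquad\beta=\frac{\mathcal H(p)-\mathcal H(q)}{\sqrt d}.
\]
Then
\begin{equation}\label{eq:surprisal}
\sqrt d\,(J_q-J_p-\beta)=\log p(X)-\log q(Y).
\end{equation}
By the Berry--Esseen theorem, the distribution functions of $J_p$ and $J_q$ are uniformly within $C/\sqrt d$ of those of $\cN(0,V)$ and $\cN(0,\frac12)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob\Bigl(\log\frac pq(Y)>t\Bigr)\le e^{-t},\qquad\Prob\Bigl(\log\frac qp(X)>t\Bigr)\le e^{-t}.
\end{equation}

For the first claim, use a coupling with $\Prob(X\ne Y)=\TV(p,q)$. By \eqref{eq:surprisal} and \eqref{eq:markov}, $|J_q-J_p-\beta|\le d^{-1/2}\log d$ outside an event of probability $\TV(p,q)+2/d$. So the Kolmogorov distance between $\cN(\beta,V)$ and $\cN(0,\frac12)$ is at most $\TV(p,q)+Cd^{-1/2}\log d$. By Lemma~\ref{lem:var}, this distance is bounded below uniformly in $\beta$. Pinsker's inequality gives the KL bound.

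For the second claim, let $\varepsilon=W_1(p,q)=\E|X-Y|$ under an optimal coupling. We may assume $\varepsilon\le L^{-1/2}$. We show that accuracy forces $\beta$ to be large, while the Lipschitz bound keeps it small.

\emph{Accuracy forces an entropy deficit.} We have $|\nabla\log p(x)|\le|x|+\alpha\sqrt d$. Outside an event of probability $C\varepsilon+e^{-d/2}+e^{-\sqrt d/2}\le CL^{-1/2}$,
\[
|X|\le(\alpha+2)\sqrt d,\qquad|X-Y|\le\frac1{4\alpha+6},\qquad\log\frac pq(Y)\le\frac{\sqrt d}{2}.
\]
Then $\log p(X)-\log q(Y)\le\sqrt d$, that is, $J_q\le J_p+\beta+1$. Also $\Prob(J_p>\sqrt{V\log L})\le CL^{-1/2}$. Therefore
\[
\Prob\bigl(\cN(0,\tfrac12)>\sqrt{V\log L}+\beta+1\bigr)\le CL^{-1/2}.
\]
The Gaussian tail asymptotics now give $\sqrt{V\log L}+\beta+1\ge(1-o(1))\sqrt{\frac12\log L}$ as $L\to\infty$. Since $V<\frac12$, we obtain $\beta\ge c\sqrt{\log L}$ for $L\ge C$.

\emph{The Lipschitz bound limits the deficit.} By Markov's and Chebyshev's inequalities and \eqref{eq:markov}, the following hold simultaneously with positive probability:
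\[
|X-Y|\le10\varepsilon,\qquad|J_p|\le3,\qquad|J_q|\le3,\qquad\log\frac qp(X)\le3.
\]
Then $|\varphi(Y)|\le3\sqrt d$ and $|\varphi(X)-\varphi(Y)|\le10L\varepsilon\le10\sqrt d$. Hence
\[
\log q(Y)-\log p(X)\le3+\tfrac12\bigl(|\varphi(X)|^2-|\varphi(Y)|^2\bigr)\le3+80L\varepsilon\sqrt d.
\]
By \eqref{eq:surprisal}, $\beta\le9+80L\varepsilon$. Combining the two bounds on $\beta$ proves the claim.
\end{proof}

Together with Theorems~\ref{thm:clean}--\ref{thm:corrupt}, this answers our question for the thickened hypercube. For $L\ge C$, $d\ge L^8$ and $\|A\|\le1$, with infima over $q\in\cM_d(L)$,
\[
\inf_q\KL(p\|q)\asymp1,\qquad\inf_qW_1(p,q)\asymp\inf_qW_2(p,q)\asymp\frac{\sqrt{\log L}}{L},\qquad\inf_q\KL(p^{A,\sigma}\|q^{A,\sigma})\le C_\sigma d^{-1/5}.
\]

\section{Conclusion}

For stable targets, the price of a constant determinant does not grow with the dimension or with the number of modes. We close with what this means for the two sides of Riemannian AmbientFlow, and with the limits of the results.

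\paragraph{The Geometric Setting}
Multimodality alone is not a reason to give up constant determinants. The lower bounds hold even for $\alpha<1$, where the target is log-concave, and they come from the variance of the log-density. Two clusters whose separation grows with $d$ fall outside our class. By Gaussian concentration, however, they are out of reach of every generator with a dimension-free Lipschitz constant, whatever its determinant.

\paragraph{The Corruption Setting}
By Theorem~\ref{thm:corrupt}, $o(d^{1/5})$ corrupted samples cannot distinguish the thickened hypercube from a suitable unimodal, well-conditioned deformed Gaussian. By Theorem~\ref{thm:lower}, one clean sample does so with constant advantage. A small ambient loss therefore does not confirm that the data have the assumed form. We do not know the optimal decay rate of this loss in $d$.

\paragraph{Limitations}
These are existence results for the model class. They do not address training, the variational gap, or the number of coupling layers needed. Our constants grow rapidly with $\Gamma$, and we control only first derivatives of the maps. The sharp Wasserstein rate is established for $d\ge L^8$, and we have not optimized this range.

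\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app}

The field is that of a stochastic interpolant \cite{AV}, and the passage from covariance bounds to Lipschitz bounds is as in \cite{KM,MS}. Adding noise to make a measure strongly log-concave is a device used in \cite{BB}.

\begin{proof}
Put $M_t=P_0+tP$ and $X_t=M_t\xi+Z$. Differentiating $\E\phi(X_t)$ for test functions $\phi$ gives the continuity equation. The law of $\xi$ given $X_t=x$ is the tilt $\mu_{M_t^2,M_tx}$. Call its mean $\bar\xi_t(x)$ and its covariance $K_t(x)\preceq\Gamma I$. These are smooth in $(t,x)$, because $\mu$ has finite Laplace transform. Differentiation gives
\[
D\bar\xi_t=K_tM_t,\qquad u_t=P\bar\xi_t,\qquad\nabla\log p_t(x)=M_t\bar\xi_t(x)-x.
\]
Thus $\bar\xi_t$ is $\Gamma$-Lipschitz. As $\E\bar\xi_t(X_t)=0$, we have $|\bar\xi_t(0)|\le\Gamma\E|X_t|\le C\sqrt d$. This proves all the bounds except the one on $\nabla\dv u_t$.

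We have $\dv u_t=t\tr(PK_t)$. Let $\eta$ be a sample of the tilt minus its mean. For a unit vector $v$,
\[
\partial_v\dv u_t=t\,\E\bigl[|P\eta|^2\,(M_tv\cdot\eta)\bigr].
\]
Put $\eta'=\eta+\sqrt{2\Gamma}\,G$, with $G\sim\gamma$ independent. Since $\eta$ is centered, $\eta'$ has the same third moments as $\eta$. The Hessian of the negative log-density of $\eta'$ equals $(2\Gamma)^{-1}I-(2\Gamma)^{-2}K'$, where $K'$ is the covariance of a tilt of $\mu$ with $Q=M_t^2+(2\Gamma)^{-1}I$. This Hessian is therefore at least $(4\Gamma)^{-1}I$. Also $\Cov\eta'\preceq3\Gamma I$, so the Poincar\'e inequality gives
\[
\Var|P\eta'|^2\le16\Gamma\,\E|P\eta'|^2\le48\Gamma^2k.
\]
By Cauchy--Schwarz, $|\partial_v\dv u_t|\le\sqrt{48\Gamma^2k}\,\sqrt{3\Gamma}=12\Gamma^{3/2}\sqrt k$.
\end{proof}

\end{document}
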